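# The Price of the Joint-Distribution Route to Fairness with Continuous Sensitive Attributes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dependence of a representation $Z$ on a continuous sensitive attribute $S$ is commonly measured by averaging, over $S$, a distance between $P_{Z\mid S}$ and $P_Z$. Ni and Huo (2026) bound such a criterion, up to a spectral tail, by a joint-versus-product discrepancy whose plug-in estimate converges at rate $n^{-1/2}$ and involves no conditional law. We determine how far this approach can be improved. Let $J_n$ be the smallest sum of tail and plug-in error over all witness classes, and let $R_n$ be the minimax risk of estimating the entire conditional mean embedding. For every convex model that is symmetric about independence, we prove

$$\frac1{72}\,R_n\;\le\;J_n\;\le\;C\,\frac{\log n}{\log\log n}\,R_n .$$

Thus no joint discrepancy improves on conditional estimation by more than a constant. In particular, none improves on $n^{-2/5}$ for twice differentiable conditionals. The factor on the right is sharp: we construct models with $R_n\le 8/\sqrt n$ on which every witness class loses a factor of order $\log n/\log\log n$.

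## 1 Introduction

Fair representation learning asks that $Z=h(X)$ carry little information about $S$. For continuous $S$, the standard criteria are norms of the deviation $\Delta(s)$ between the conditional and marginal mean embeddings of $Z$. They include generalized demographic parity (GDP; Jiang et al., 2022) and the expected integral probability metric (EIPM; Kong et al., 2025) based on the maximum mean discrepancy (MMD). The *conditional route* estimates $\Delta$, at rate $n^{-2/5}$ when $S$ is scalar and $\Delta$ has two derivatives.

Ni and Huo (2026) propose a *joint route*. It compares $P_{Z,S}$ with $P_Z\otimes P_S$ through a class $\mathcal F$ of witness functions and evaluates the comparison on the empirical law. Their instance is the Hilbert–Schmidt independence criterion (HSIC), for which they prove root-$n$ convergence and

$$\mathbb E\|\Delta(S)\|^2\le \lambda_m^{-1}\,\mathrm{HSIC}(Z,S)+\rho_m^2. \tag{1.1}$$

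Here $\lambda_m$ is the $m$th eigenvalue of the kernel on $S$, and $\rho_m$ bounds the part of $\Delta$ outside the first $m$ eigenfunctions. They leave sharper spectral bounds and non-kernel witness classes open.

We ask what the best inequality of type (1.1) can achieve. We charge a witness class for its tail and its sampling error, and let $J_n$ be the least total. The class may depend on the model and on $n$, and need not come from a kernel. We compare $J_n$ with the minimax risk $R_n$ of estimating $\Delta$, the task that the joint route is designed to avoid.

The comparison turns on a dual object. A sample from an exactly fair law can be coupled with a hidden label so that, given the label, each observation has an unfair law. Any joint discrepancy must pay for this *hidden dependence*, and by duality it need pay for nothing else. We bound hidden dependence by resampling it repeatedly until it disappears. A matching example hides it along the branches of a tree.

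### 1.1 Summary of Contributions

**A lower bound for every joint discrepancy.** Any witness class yields an estimator of $\Delta$ whose risk is at most $72$ times the cost of the class (Theorem 3.1). Once the tail is counted, the gain from $n^{-2/5}$ to $n^{-1/2}$ disappears (Corollaries 3.2 and 3.3).

**A converse without smoothness or entropy assumptions.** On every convex symmetric model, some witness class has cost $O(R_n\log n/\log\log n)$ (Theorem 4.4).

**A matching example.** For GDP and the MMD-based EIPM, this factor is necessary (Theorem 5.1). The worst-case ratio between the two routes is therefore $\Theta(\log n/\log\log n)$. Kernel witness classes can lose a power of $n$ (Proposition 5.2).

## 2 Preliminaries and the Costs of the Two Routes

This section defines the criteria, the models, and the quantities $R_n$ and $J_n$. Throughout, $n\ge3$.

### 2.1 Setup and conditional-integral criteria

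Let $\mathcal Z,\mathcal S$ be standard Borel spaces. Let $\phi$ be a measurable map from $\mathcal Z$ into the unit ball of a separable Hilbert space, such as the feature map of a normalized kernel. For a law $P$ of $(Z,S)$ and a fixed $p\in\{1,2\}$, put

$$\Delta_P(s):=\mathbb E[\phi(Z)\mid S=s]-\mathbb E\phi(Z),\qquad \mathcal I(P):=\|\Delta_P\|_p=\bigl(\mathbb E\|\Delta_P(S)\|^p\bigr)^{1/p}.$$

For $p=1$ this is the MMD-based EIPM, or GDP if $\phi$ is a real-valued prediction head. For $p=2$ it is the square root of the left side of (1.1).

### 2.2 Balanced models

**Definition 2.1 (Balanced model).** Fix marginals $P_Z,P_S$ and let $P_0:=P_Z\otimes P_S$. A nonempty set $\mathcal P$ of laws with these marginals is *balanced* if it is convex and closed under $P\mapsto 2P_0-P$.

Its members have the form $P_u=(1+u)P_0$, where $|u|\le1$ and $u$ ranges over a convex symmetric set $K$. We write $\Delta_u$ and $\mathcal I(u)$ accordingly. Since $\Delta_u(s)=\int\phi(z)u(z,s)\,P_Z(dz)$ is linear in $u$, the criterion $\mathcal I$ is a seminorm.

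Among laws with $|u|\le 1$, any Hölder, Sobolev or bounded-variation bound on $\Delta$ defines a balanced model. So do the tail conditions in (1.1).

Our examples are *binary models*. In these, $Z$ is uniform on $\{\pm1\}$, $S$ is uniform on $[0,1]^d$, $\phi(z)=z$, and $u(z,s)=zg(s)$ with $\int g=0$. Then $\Delta_u=g$. Any other kernel that separates $\pm1$ only rescales the criterion.

### 2.3 The two costs

The cost of the conditional route, from $n$ independent observations, is

$$R_n:=\inf_{\widehat\Delta}\ \sup_{P\in\mathcal P}\ \mathbb E_P\|\widehat\Delta-\Delta_P\|_p .$$

A *witness class* $\mathcal F$ is a countable, uniformly bounded class of measurable functions on $\mathcal Z\times\mathcal S$. A ball of a separable reproducing kernel Hilbert space (RKHS) is represented by a countable dense subset. For a signed measure $\nu$ and a law $Q$, set

$$\|\nu\|_{\mathcal F}:=\sup_{f\in\mathcal F}|\nu f|,\qquad D_{\mathcal F}(Q):=\|Q-Q_Z\otimes Q_S\|_{\mathcal F}.$$

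**Definition 2.2 (Cost of the joint route).** Let $\widehat P_n$ be the empirical law. The *tail* and the *plug-in error* of $\mathcal F$ are

$$\rho(\mathcal F):=\sup_{P\in\mathcal P}\bigl[\mathcal I(P)-D_{\mathcal F}(P)\bigr],\qquad e_n(\mathcal F):=\sup_{P\in\mathcal P}\mathbb E_P\bigl|D_{\mathcal F}(\widehat P_n)-D_{\mathcal F}(P)\bigr|,$$

and $J_n:=\inf_{\mathcal F}\{\rho(\mathcal F)+e_n(\mathcal F)\}$.

The tail is nonnegative because $P_0\in\mathcal P$. The statistic $D_{\mathcal F}(\widehat P_n)+\rho(\mathcal F)$ bounds $\mathcal I(P)$ up to a mean error $e_n$, and its mean is at most $\rho+e_n$ when $Z$ is exactly fair. Thus $J_n$ is the resolution at which the joint route certifies fairness.

Multiplicative constants are absorbed into $\mathcal F$. For (1.1), take the ball of radius $\lambda_m^{-1/2}$ in the product RKHS. Then $\rho(\mathcal F)\le\rho_m$, and $\lambda_mD_{\mathcal F}(\widehat P_n)^2$ is exactly the HSIC statistic of Ni and Huo. Enlarging the model can only increase $J_n$, so our lower bounds apply to any model that contains a balanced one.

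We will use the linear part of the plug-in statistic,

$$T_n:=\frac1n\sum_{i=1}^n\xi_i,\qquad \xi_i:=(\delta_{Z_i}-P_Z)\otimes(\delta_{S_i}-P_S),\qquad \sigma_n(\mathcal F):=\mathbb E_{P_0}\|T_n\|_{\mathcal F}.$$

It satisfies $\mathbb E_{P_u}T_n=uP_0$, and Lemma B.1 shows that

$$\tfrac29\,\sigma_n(\mathcal F)\le e_n(\mathcal F)\le13\,\sigma_n(\mathcal F). \tag{2.1}$$

## 3 The Lower Bound: A Joint Discrepancy Determines the Conditional Embedding

On a balanced model, witnesses that separate unfair laws from $P_0$ also separate them from one another. They can therefore be used to estimate $\Delta$.

**Theorem 3.1 (No gain over conditional estimation).** *For every balanced model, $R_n\le72\,J_n$.*

*Proof.* See Appendix A.1. ∎

Allowing a nonlinear relation between the discrepancy and the criterion does not help.

**Corollary 3.2 (Limit of any root-$n$ discrepancy).** *Suppose that, on a balanced model, $e_n(\mathcal F)\le A/\sqrt n$ and $\mathcal I\le\Psi(D_{\mathcal F})$, where $A>0$ and $\Psi$ is nondecreasing. Then $\Psi(A/\sqrt n)\ge R_n/144$.*

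**Corollary 3.3 (Smooth conditionals).** *For the binary model in which $g$ ranges over the centered functions in the unit $\beta$-Hölder ball, $J_n\asymp n^{-\beta/(2\beta+d)}$. If $\mathcal I\le C\cdot\mathrm{HSIC}^{\,a}$ on this model for some bounded kernels, then $a\le\beta/(2\beta+d)$.*

*Proofs.* See Appendix A.2. ∎

For $\beta=2$ and $d=1$, the best joint discrepancy thus has cost of order exactly $n^{-2/5}$.

**Remark 3.4 (Both hypotheses are needed).** Take $p=d=1$, and let $g$ be nonnegative on $[0,\frac12]$ and nonpositive elsewhere. The single witness $z\,\mathrm{sign}(\frac12-s)$ gives $D_{\mathcal F}=\mathcal I$, so $J_n=O(n^{-1/2})$. Yet $g$ may oscillate arbitrarily and cannot be estimated uniformly. This model is convex but not symmetric. Its union with its reflection behaves the same way and is symmetric but not convex.

## 4 The Optimal Witness Class: A Converse through Hidden Dependence

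Theorem 3.1 is nearly attained on every balanced model. Section 4.1 identifies the dual of the search for witnesses, and §4.2 bounds it in terms of $R_n$.

### 4.1 Duality with hidden dependence

**Definition 4.1 (Hidden dependence).** Draw the sample from $P_0$ and let $\widetilde T:=\varepsilon T_n$, where $\varepsilon$ is an independent random sign. A *hidden dependence* is a finitely valued random element $\theta\in K$, coupled with $\widetilde T$ so that $\mathbb E[\widetilde T\mid\theta]=\theta P_0$. Let $H_n$ be the supremum of $\mathbb E\,\mathcal I(\theta)$ over all such $\theta$.

**Proposition 4.2 (Duality).** *For every balanced model, $\inf_{\mathcal F}\{\rho(\mathcal F)+\sigma_n(\mathcal F)\}\ge H_n$. If $\mathcal Z$ and $\mathcal S$ are finite, the infimum is at most $2H_n$.*

*Proof.* See Appendix A.3. ∎

### 4.2 Control of hidden dependence by the minimax risk

**Proposition 4.3 (Resampling bound).** *There is a universal constant $C$ such that $H_n\le C\frac{\log n}{\log\log n}R_n$ for every balanced model on finite spaces.*

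*Proof.* See Appendix A.4. ∎

**Interpretation.** A hidden dependence need not be hard to estimate, so it does not directly bound $R_n$ from below. We instead draw about $n/k$ observations from $P_\theta$, replace $\theta$ by its posterior mean, and repeat. Each round divides its second moment by a factor of order $k$, so $k$ rounds suffice when $k^k\approx n$. Independent copies of all $k$ rounds then fit inside a single estimation problem with $n$ observations.

Discretization extends the two propositions to a bound on general spaces.

**Theorem 4.4 (Near-optimality of the best joint discrepancy).** *There is a universal constant $C$ such that, for every balanced model,*

$$J_n\le C\,\frac{\log n}{\log\log n}\,R_n .$$

*Proof.* See Appendix A.5. ∎

## 5 Two Separations: The Sharp Factor and the Limits of Kernels

The factor in Theorem 4.4 is necessary, even when the conditional law can be estimated at the parametric rate.

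**Theorem 5.1 (Sharpness).** *Let $p=1$. For every sufficiently large $n$ there is a balanced binary model on $[0,1]$ with*

$$R_n\le\frac8{\sqrt n},\qquad J_n\ge\frac1{9\sqrt n}\Bigl\lfloor\frac{\log n}{100\log\log n}\Bigr\rfloor .$$

*Proof.* See Appendix A.6. ∎

**Interpretation.** The model has about $\log n/\log\log n$ levels, each carrying a sign pattern at the noise level. The patterns at earlier levels select the waveform used at the next. A fair sample imitates all levels at once, so every joint discrepancy pays for all of them. An estimator, however, can recognize a waveform from its energy and read off all earlier patterns. In total it pays for only a constant number of levels.

Theorem 4.4 also requires witness classes that do not come from kernels.

**Proposition 5.2 (Kernels can fail completely).** *For every $n$ there is a balanced binary model with $J_n\le C(\log n/n)^{1/4}$, for a universal $C$, on which $\rho(\mathcal F)+e_n(\mathcal F)\ge1/90$ for every RKHS ball $\mathcal F$ on $\mathcal Z\times\mathcal S$.*

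*Proof.* See Appendix A.7. ∎

## 6 Related Work

**Fairness criteria and kernel discrepancies.** Kong et al. (2025) analyze a smoothed estimator of EIPM. The joint route and inequality (1.1) are from Ni and Huo (2026), and our results quantify what the tail in that inequality must cost. Cribeiro-Ramallo et al. (2026) prove $n^{-1/2}$ lower bounds for estimating HSIC itself, and Pegoraro (2026) studies sharp inverse bounds for kernel embeddings. We optimize over all witness classes and treat every balanced model. Proposition 5.2 adapts an averaging argument in the style of Barron (1993). Domingo-Enrich and Mroueh (2021) give related separations between probability metrics.

**Minimum-distance estimation and optimal recovery.** Theorem 3.1 uses the classical minimum-distance argument (Yatracos, 1985), and our main contributions are the converse and its sharpness. Dualities between moduli of continuity and minimax risk are known for linear functionals (Donoho, 1994; Polyanskiy and Wu, 2019). Local entropy characterizes Gaussian estimation over convex sets in Euclidean loss (Neykov, 2023). Closest to Theorem 4.4 are the polyhedral estimates of Juditsky and Nemirovski (2020), which are near-minimax under structural assumptions on the signal set and the loss. We know of no earlier comparison for arbitrary convex symmetric models in $L^1$ loss, nor of a matching separation.

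**Tools.** Proposition 4.2 is a relative of Strassen's (1965) martingale coupling theorem. The information inequality in Appendix A.4 follows the method of Russo and Zou (2016). Lemma B.2 is a Hilbert-space form of a decoupling inequality of de la Peña (1990). The detection of energy below the estimation threshold comes from nonparametric testing (Ingster and Suslina, 2003).

## 7 Discussion

**Scope.** Our bounds concern plug-in estimates of joint discrepancies, as used by Ni and Huo. They do not concern debiased tests, which can detect dependence below the estimation rate (Albert et al., 2022). The witness class in Theorem 4.4 depends on $n$ and on the model, including its marginals. We make no claim that this class, or the estimator in Theorem 5.1, can be computed efficiently.

**Extensions.** The proof of Theorem 3.1 uses only that $\mathcal I$ is a seminorm. It therefore also covers EIPM with a total variation or bounded Wasserstein inner metric, with $R_n$ measured in that criterion.

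**Open questions.** Our converse uses the Hilbert structure of the inner metric, and we do not know the worst-case ratio $J_n/R_n$ for other inner metrics. We also do not know whether Theorem 4.4 is sharp for $p=2$.

## Appendix A: Proofs

The proofs follow the order of the main text. We write $\mathbb E_0$ for expectation under $P_0$, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_0$ for the inner product and norm of $L^2(P_0)$.

### A.1 Proof of Theorem 3.1

Fix $\mathcal F$ and $\eta>0$. Let $u_1,u_2,\dots\in K$ be dense in $K$ for $L^1(P_0)$. Since $\mathcal F$ is uniformly bounded, they are also dense for the seminorm $u\mapsto\|uP_0\|_{\mathcal F}$. Let $\hat u$ be the first $u_l$ that minimizes $\|T_n-u_lP_0\|_{\mathcal F}$ up to $\eta$. For every $u\in K$,

$$\|(\hat u-u)P_0\|_{\mathcal F}\le2\|T_n-uP_0\|_{\mathcal F}+\eta .$$

Because $(\hat u-u)/2\in K$, the definition of the tail gives

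$$\|\Delta_{\hat u}-\Delta_u\|_p\le\|(\hat u-u)P_0\|_{\mathcal F}+2\rho(\mathcal F).$$

By Lemma B.1 and (2.1), $R_n\le16\sigma_n+2\rho+\eta\le72(e_n+\rho)+\eta$. ∎

### A.2 Proofs of Corollaries 3.2 and 3.3

Put $\delta=A/\sqrt n$ and $w=\Psi(\delta)$. If $D_{\mathcal F}(P_u)\le\delta$, then $\mathcal I(u)\le w$. Otherwise, shrink $u$ within $K$ until its discrepancy equals $\delta$. This shows $\mathcal I(u)\le(w/\delta)D_{\mathcal F}(P_u)$. The class $(w/\delta)\mathcal F$ therefore has tail at most $w$ and plug-in error at most $w$. So $J_n\le2w$, and Theorem 3.1 gives Corollary 3.2.

For Corollary 3.3, divide $[0,1]^d$ into $N^d$ cubes with $N\asymp n^{1/(2\beta+d)}$. Put a smooth centered bump of height $\pm cN^{-\beta}$ in each cube. Changing one sign changes the law of the sample by $O(c^2)$ in Kullback–Leibler divergence. For small $c$, Assouad's lemma (Tsybakov, 2009, §2.7) gives the standard bound $R_n\gtrsim N^{-\beta}$, and Theorem 3.1 transfers it to $J_n$.

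Conversely, use the witnesses $zq(s)$, where $q$ ranges over the unit $L^2$ ball of piecewise polynomials of degree at most $\beta$ on these cubes. The discrepancy is the norm of the projection of $g$ on this space. Hence $\rho\lesssim N^{-\beta}$ and $\sigma_n\lesssim\sqrt{N^d/n}$, which gives the matching upper bound.

Finally, bounded kernels have $\sigma_n=O(n^{-1/2})$. Apply (2.1) and Corollary 3.2 with $\Psi(\delta)=C\delta^{2a}$. ∎

### A.3 Proof of Proposition 4.2

For any hidden dependence $\theta$, Jensen's inequality gives

$$\sigma_n(\mathcal F)=\mathbb E\|\widetilde T\|_{\mathcal F}\ge\mathbb E\|\theta P_0\|_{\mathcal F}\ge\mathbb E\,\mathcal I(\theta)-\rho(\mathcal F).$$

Now let the spaces be finite, and discard points of mass zero. Identify signed measures with zero marginals with their $P_0$-densities. These form a finite-dimensional space $V$ that contains $K$ and all values of $\widetilde T$.

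**Step 1: A linear program.** Let $q(t)=\Pr(\widetilde T=t)$, where $t$ ranges over the finite symmetric support. Let $U\subset K$ be a finite symmetric $\eta$-net in the supremum norm, with $0\in U$. Over $r,\psi_t\in\mathbb R$ and $f_u\in V$, minimize $r+\sum_tq(t)\psi_t$ subject to

$$\psi_t\ge\langle f_u,t\rangle,\qquad r+\langle f_u,u\rangle\ge\mathcal I(u)\qquad\text{for all }t\text{ and all }u\in U.$$

The dual maximizes $\sum_u\pi_u\mathcal I(u)$ over probability vectors $\pi$ and arrays $\gamma\ge0$ with

$$\sum_u\gamma(t,u)=q(t),\qquad\sum_t\gamma(t,u)\,t=\pi_uu. \tag{A.1}$$

The primal is feasible with $r$ large, and the dual is feasible with all mass on $u=0$. Both therefore attain a common value $\Lambda$.

**Step 2: The primal solution gives witnesses.** The map $(r,\psi_t,f_u)\mapsto(r,\psi_{-t},-f_{-u})$ preserves feasibility and the objective. By averaging, we may assume $f_{-u}=-f_u$. For $\mathcal F=\{f_u\}$ we then have $r+\sigma_n(\mathcal F)\le\Lambda$, and the constraint at $u=0$ gives $r\ge0$.

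For $v\in V$ we have $vP_0=\mathbb E_0[v(Z_1,S_1)\xi_1]$. By (B.1),

$$\|vP_0\|_{\mathcal F}\le\|v\|_\infty\,\sigma_1(\mathcal F)\le n\Lambda\|v\|_\infty .$$

Also $\mathcal I(v)\le\|v\|_\infty$. Passing from $U$ to $K$ gives

$$\rho(\mathcal F)+\sigma_n(\mathcal F)\le\Lambda+\eta(1+n\Lambda).$$

**Step 3: The dual solution gives a hidden dependence.** Draw $(\widetilde T,L)$ from $\gamma$, and independently draw $L'$ from $\pi$. Let $W$ be $L$ or $L'$ according to an independent fair coin. By (A.1) and $\mathbb E\widetilde T=0$,

$$\mathbb E[\widetilde T\,\mathbf 1\{W=u\}]=\tfrac12\pi_uu,\qquad\Pr(W=u)\ge\tfrac12\pi_u .$$

Thus $\theta:=\mathbb E[\widetilde T\mid W]$ lies on the segment from $0$ to $W$, and hence in $K$. It is a hidden dependence with $\mathbb E\,\mathcal I(\theta)=\Lambda/2$. So $\Lambda\le2H_n$. Let $\eta\downarrow0$. ∎

### A.4 Proof of Proposition 4.3

We keep the identifications of Appendix A.3.

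**Step 1: A two-point bound.** For $u\in K$, let $t=\min\{1,(2\sqrt n\|u\|_0)^{-1}\}$. Then $\mathrm{KL}(P_{tu}^n\|P_0^n)\le nt^2\|u\|_0^2\le\frac14$, so the total variation distance is below $\frac12$. Le Cam's two-point inequality gives $R_n\ge t\,\mathcal I(u)/4$. Therefore

$$\mathcal I(u)\le4R_n\bigl(1+2\sqrt n\,\|u\|_0\bigr). \tag{A.2}$$

Let $k$ be the least integer with $(k/12)^k\ge n$, so that $k=O(\log n/\log\log n)$. For the finitely many $n$ with $k^2>n/2$, the proposition follows from (A.2) and $\|u\|_0\le1$. Assume now that $k^2\le n/2$, and put $m=\lceil2n/k\rceil\le3n/k$.

**Step 2: The resampling chain.** Let $W_0=\theta_0$ be a hidden dependence. For $j=1,\dots,k$, given everything so far, let $W_j$ consist of $m$ independent draws from $P_{\theta_{j-1}}$. Set

$$\theta_j:=\mathbb E[\theta_{j-1}\mid W_j].$$

Convexity gives $\theta_j\in K$. Since $\widetilde T,W_0,\dots,W_k$ is a Markov chain,

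$$\theta_j=\mathbb E[\widetilde T\mid W_j]=\mathbb E[\theta_{j-1}\mid W_j,\dots,W_k].$$

The increments $d_j:=\theta_{j-1}-\theta_j$, read in reverse order, are therefore martingale differences.

**Step 3: Contraction.** For $f\in K$ we have $\langle f,T_n\rangle=n^{-1}\sum_if(Z_i,S_i)$, with $f$ centered and $|f|\le1$. The inequality $e^x\le1+x+x^2$ on $[-1,1]$ gives

$$\log\mathbb E\exp\bigl(\tfrac n2\langle f,\widetilde T\rangle\bigr)\le\tfrac n4\|f\|_0^2 .$$

Apply the Donsker–Varadhan inequality to the law of $\widetilde T$ given $W_j$, with $f=\theta_j$, and average over $W_j$. Writing $\mathrm{MI}$ for mutual information, we get

$$\tfrac n2\,\mathbb E\|\theta_j\|_0^2\le\mathrm{MI}(\widetilde T;W_j)+\tfrac n4\,\mathbb E\|\theta_j\|_0^2 .$$

By data processing and $\mathrm{KL}\le\chi^2$,

$$\mathrm{MI}(\widetilde T;W_j)\le\mathrm{MI}(W_{j-1};W_j)\le m\,\mathbb E\,\mathrm{KL}(P_{\theta_{j-1}}\|P_0)\le m\,\mathbb E\|\theta_{j-1}\|_0^2 .$$

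Each round thus multiplies the second moment by at most $4m/n\le12/k$. Hence $\mathbb E\|\theta_k\|_0^2\le1/n$, and (A.2) gives $\mathbb E\,\mathcal I(\theta_k)\le12R_n$.

**Step 4: All rounds in one estimation problem.** Take mutually independent pairs $(\theta'_{j-1},W'_j)$, $j=1,\dots,k$, each distributed as $(\theta_{j-1},W_j)$. Write $W'=(W'_j)_j$ and put

$$\vartheta:=\frac1k\sum_j\theta'_{j-1}\in K,\qquad d'_j:=\theta'_{j-1}-\mathbb E[\theta'_{j-1}\mid W'_j].$$

Then $\vartheta-\mathbb E[\vartheta\mid W']=k^{-1}\sum_jd'_j$.

Generate $n$ observations from $P_\vartheta$ as follows. For each one, draw an independent uniform label $j$ and use the next unused entry of $W'_j$. If that list is exhausted, use a fresh draw from $P_{\theta'_{j-1}}$. Whether any list is exhausted depends only on the labels. By Chebyshev's inequality and a union bound, it happens with probability at most $k^2/n\le\frac12$.

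Given labels that exhaust no list, any estimator is a function $G(W')$. The triangle and Jensen inequalities give

$$\mathbb E\bigl\|\Delta_\vartheta-\mathbb E[\Delta_\vartheta\mid W']\bigr\|_p\le2\,\mathbb E\|\Delta_\vartheta-G(W')\|_p .$$

Since the minimax risk dominates the Bayes risk, $\mathbb E\,\mathcal I(\sum_jd'_j)\le4kR_n$.

**Step 5: Decoupling.** The $d'_j$ are independent and have the same individual laws as the $d_j$. For $p=1$, apply Lemma B.2(b) to $\Delta_{d_j}(s)$ for each $s$, and integrate over $s$. For $p=2$, apply it in the Hilbert space with norm $\|\cdot\|_2$. In both cases,

$$\mathbb E\,\mathcal I(\theta_0)\le\mathbb E\,\mathcal I(\theta_k)+32\,\mathbb E\,\mathcal I\Bigl(\sum_jd'_j\Bigr)\le(12+128k)R_n .\qquad∎$$

### A.5 Proof of Theorem 4.4

Fix $\eta>0$ and an estimator $\widehat\Delta$ with risk at most $R_n+\eta$. By projection, we may assume its values lie in the unit ball.

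Take increasing finite partitions that generate the Borel sets of $\mathcal Z$ and $\mathcal S$. A bar denotes averaging over their cells, in every argument, under $P_Z$ and $P_S$. Let $\Gamma$ be this average of $\widehat\Delta$, viewed as a function of the sample and of $s$. By martingale convergence, sufficiently fine partitions satisfy

$$\mathbb E\|\phi(Z)-\bar\phi(Z)\|\le\eta,\qquad\|\widehat\Delta-\Gamma\|_{L^2(P_0^n\otimes P_S)}\le2^{-n}\eta .$$

Since $P_u^n\le2^nP_0^n$, the estimator $\Gamma$ has risk at most $R_n+2\eta$.

The set $\{\bar u:u\in K\}$, with feature map $\bar\phi$, is a balanced model on the finite set of cells. Call its criterion $\mathcal I'$. Its deviation at $\bar u$ differs from $\overline{\Delta_u}$ by at most $\eta$ pointwise. Since $\Gamma$ is constant on cells and averaging is a contraction,

$$\|\Gamma-\overline{\Delta_u}\|_p\le\|\Gamma-\Delta_u\|_p .$$

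This has two consequences. First, the finite model has minimax risk at most $R_n+3\eta$. Second, $\|\Delta_u-\overline{\Delta_u}\|_p\le2R_n+4\eta$, so

$$\mathcal I(u)\le\mathcal I'(\bar u)+2R_n+5\eta .$$

Propositions 4.2 and 4.3 give a witness class for the finite model with

$$\rho+\sigma_n\le 2C\tfrac{\log n}{\log\log n}(R_n+3\eta)+\eta .$$

Regard its members as step functions on $\mathcal Z\times\mathcal S$. This preserves $\sigma_n$ and the discrepancies, and raises the tail by at most $2R_n+5\eta$. Apply (2.1) and let $\eta\downarrow0$. ∎

### A.6 Proof of Theorem 5.1

All inequalities below are for sufficiently large $n$.

**Step 1: The model.** Let $k=\lfloor\log n/(100\log\log n)\rfloor$ and $N_j=k^{20j}$, so that $N_k\le n^{1/5}$. Choose disjoint intervals $C_{j,i}\subset[0,1]$ of length $N_j^{-2}$, for $1\le j\le k$ and $1\le i\le N_j$. We call them the cells of level $j$. Each receives $\nu_j:=n/N_j^2\ge n^{3/5}$ observations on average.

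Let $\Sigma_j$ be the sum of the $Z_l$ with $S_l\in C_{j,1}$, and put $\alpha_j:=\mathbb E_0|\Sigma_j|/\nu_j$. We have $\mathbb E_0\Sigma_j^2=\nu_j$ and $\mathbb E_0\Sigma_j^4\le4\nu_j^2$. Hölder's inequality gives

$$\frac{N_j}{2\sqrt n}\le\alpha_j\le\frac{N_j}{\sqrt n}. \tag{A.3}$$

A *path* is a sequence $\omega=(\omega_1,\dots,\omega_k)$ with $\omega_j\in\{\pm1\}^{N_j}$. Its prefixes, including the empty one, are the *nodes* of a tree. Write $\omega_{<j}$ for the prefix of length $j-1$.

Assign distinct Rademacher functions to the nodes $v$ of depth $j-1$. Let $\chi_v$ be the function assigned to $v$, rescaled to each cell of level $j$. On every such cell, the $\chi_v$ are $\pm1$-valued, centered and mutually orthogonal. Define

$$g_\omega:=\sum_{j=1}^k\alpha_j\sum_{i=1}^{N_j}\omega_{j,i}\,\chi_{\omega_{<j}}\mathbf 1_{C_{j,i}} .$$

The model consists of all $g=\sum_\omega w_\omega g_\omega$ with $\sum_\omega|w_\omega|\le1$. It is balanced, and (A.3) gives $\|g_\omega\|_1=\sum_j\alpha_j/N_j\ge k/(2\sqrt n)$.

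**Step 2: A fair sample hides an entire path.** Draw the sample from $P_0$. Define a random path $\Omega$ level by level through

$$\Omega_{j,i}:=\mathrm{sign}\sum_{l:\,S_l\in C_{j,i}}Z_l\,\chi_{\Omega_{<j}}(S_l),$$

breaking ties with independent fair coins.

Fix $\omega$ and condition on all the $S_l$. The event $\{\Omega=\omega\}$ imposes one sign condition in each cell. These conditions are independent and each has probability $\frac12$. Hence $\Omega$ is independent of $(S_l)_l$.

Let $b(M)$ be the mean absolute value of a sum of $M$ random signs. If $S_l$ lies in a cell $C_{j,i}$ that holds $M$ observations, exchangeability gives

$$\mathbb E[Z_l\mid S_1,\dots,S_n,\ \Omega=\omega]=\omega_{j,i}\,\chi_{\omega_{<j}}(S_l)\,b(M)/M .$$

Given $S_l\in C_{j,i}$, the count $M$ is size-biased, so $b(M)/M$ has conditional mean $\mathbb E\,b(M)/\nu_j=\alpha_j$. Outside the cells, the conditional mean of $Z_l$ is zero.

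Thus, given $\Omega$, each observation has law $(1+zg_\Omega(s))P_0$. It follows that $\theta(z,s)=\varepsilon zg_\Omega(s)$ is a hidden dependence, and $H_n\ge k/(2\sqrt n)$. Proposition 4.2 and (2.1) give $J_n\ge k/(9\sqrt n)$.

**Step 3: Coordinates for estimation.** Fix $g=\sum_\omega w_\omega g_\omega$ in the model. For any node $v$, let $\mu_v$ be the sum of $|w_\omega|$ over the paths through $v$. At each depth, the $\mu_v$ sum to at most $1$. For $v$ of depth $j-1<k$, put

$$x_v:=\sum_{\omega\text{ through }v}w_\omega\,\omega_j\in\mathbb R^{N_j}.$$

Use the normalized norm $|x|^2=N_j^{-1}\sum_ix_i^2$ on $\mathbb R^{N_j}$. Then $|x_v|\le\mu_v$, every coordinate of $x_v$ lies in $[-1,1]$, and $g=\alpha_j\sum_vx_{v,i}\chi_v$ on $C_{j,i}$.

Given estimates $\hat x_v$, define $\hat g$ by the same formula. Clip it to $[-\alpha_j,\alpha_j]$ on level $j$, and set it to zero outside the cells. Its loss never exceeds $2k/\sqrt n$. By Cauchy–Schwarz, orthogonality and (A.3),

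$$\|\hat g-g\|_1\le\frac1{\sqrt n}\sum_{j=1}^k\Bigl(\sum_{v\text{ of depth }j-1}|\hat x_v-x_v|^2\Bigr)^{1/2}. \tag{A.4}$$

By Chebyshev's inequality, some cell holds fewer than half its expected number of observations with probability at most $\sum_j4N_j/\nu_j\le1/k$. In that case, output zero.

Otherwise, condition on which observations fall in which cells. Take three disjoint batches of size $\lfloor\nu_j/6\rfloor$ from each cell of level $j$. Let $y_{v,i},y'_{v,i},y''_{v,i}$ be the three batch averages of $Z\chi_v(S)/\alpha_j$ in $C_{j,i}$. Each has mean $x_{v,i}$ and variance at most $4\nu_j/\lfloor\nu_j/6\rfloor\le25$. Different batches and different cells are independent.

**Step 4: Detecting active nodes.** Let $A_v$ be the average over $i$ of the products $y_{v,i}y'_{v,i}$, each clipped to $[-k^5,k^5]$. Before clipping, each product has mean $x_{v,i}^2$ and second moment at most $26^2$. So the mean of $A_v$ differs from $|x_v|^2$ by at most $26^2k^{-5}\le k^{-4}/2$. Hoeffding's inequality gives

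$$\Pr\bigl(\bigl|A_v-|x_v|^2\bigr|>k^{-4}\bigr)\le2\exp(-N_jk^{-18}/8)=2\exp(-k^2N_{j-1}/8).$$

There are at most $4^{N_{j-1}}$ nodes of depth $j-1$. Hence, with probability at least $1-1/k$, all the $A_v$ are accurate to within $k^{-4}$. We work on this event, which does not involve the third batches.

Mark $v$ if $A_v\ge2k^{-4}$. Let $\mathcal T$ consist of the marked nodes and their ancestors. A node $v\notin\mathcal T$ of depth less than $k$ has $|x_v|\le2k^{-2}$. A marked node has $\mu_v\ge|x_v|\ge k^{-2}$, and $\mu$ only increases toward the root. So $\mathcal T$ has at most $k^2$ nodes at each depth.

**Step 5: Reading off the patterns.** For $v\in\mathcal T$ of depth $j-1$, let $\Pi_v$ be the orthogonal projection on the span of those $\omega_j$ for which the child $(v,\omega_j)$ lies in $\mathcal T$. Set $\hat x_v=\Pi_vy''_v$ for $v\in\mathcal T$, and $\hat x_v=0$ otherwise. By the triangle inequality, the sum in (A.4) is at most the total of three parts.

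*Undetected nodes.* At each depth,
$$\sum_{v\notin\mathcal T}|x_v|^2\le2k^{-2}\sum_v\mu_v\le2k^{-2}.$$
The $k$ levels together contribute at most $\sqrt2$.

*Projection bias.* For $v\in\mathcal T$, the norm $|x_v-\Pi_vx_v|$ is at most the sum of $\mu_c$ over the children $c\notin\mathcal T$ of $v$. A path leaves $\mathcal T$ at most once, because $\mathcal T$ contains the ancestors of its members. So these terms sum to at most $1$ over all levels together.

*Noise.* The ranks of the projections at level $j$ sum to at most $k^2$. Averaging over the third batches,
$$\mathbb E\sum_v|\Pi_v(y''_v-x_v)|^2\le25k^2/N_j .$$
The expected contribution is at most $\sum_j5k/\sqrt{N_j}\le1$.

The two failure events add at most $(2/k)(2k/\sqrt n)$ to the risk. Hence $R_n\le(\sqrt2+2+4)/\sqrt n\le8/\sqrt n$. ∎

### A.7 Proof of Proposition 5.2

Let $\chi_1,\dots,\chi_n$ be distinct Rademacher functions on $[0,1]$, and put $u_l(z,s)=z\chi_l(s)$. Take all $g=\sum_lw_l\chi_l$ with $\|w\|_1\le1$.

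For $\mathcal F=\{Au_l\}_l$ we have $D_{\mathcal F}=A\|w\|_\infty$ and

$$\|g\|_p\le\|w\|_2\le\|w\|_\infty^{1/2}\le D_{\mathcal F}+1/A,\qquad\sigma_n(\mathcal F)\le A\sqrt{2\log(2n)/n}.$$

Choosing $A=(n/\log n)^{1/4}$ gives the bound on $J_n$.

If $\mathcal F$ is an RKHS ball, regard the $\xi_i$ as vectors in a Hilbert space with norm $\|\cdot\|_{\mathcal F}$. Apply Lemma B.2(a) under $P_0$. It gives $\tau\le4\sqrt2\,n\sigma_n$ and a splitting $\xi_1=\xi'+\xi''$ with

$$\mathbb E_0\|\xi'\|^2\le2\tau^2/n,\qquad\mathbb E_0\|\xi''\|\le2\tau/n .$$

The $u_l$ are orthonormal, so Bessel's inequality gives an $l$ with $\|\mathbb E_0[u_l\xi']\|\le\sqrt2\,\tau/n$. For this $l$,

$$D_{\mathcal F}(P_{u_l})=\|\mathbb E_0[u_l\xi_1]\|\le(2+\sqrt2)\,\tau/n\le20\sigma_n\le90e_n .$$

Since $\mathcal I(u_l)=1$, we conclude that $\rho+90e_n\ge1$. ∎

## Appendix B: Technical Lemmas

**Lemma B.1 (Linearization).** *In a balanced model, (2.1) holds, and $\mathbb E_{P_u}\|T_n-uP_0\|_{\mathcal F}\le8\sigma_n(\mathcal F)$ for all $u\in K$.*

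*Proof.* We drop $\mathcal F$ from the notation. For $m\le n$,

$$\sigma_n\le\sigma_m\le(n/m)\,\sigma_n. \tag{B.1}$$

The first inequality follows by averaging over subsamples of size $m$. The second follows by conditioning on the first $m$ observations.

Let $\varepsilon_i$ be independent random signs. Symmetrization gives

$$\mathbb E_{P_u}\|T_n-uP_0\|\le\frac2n\,\mathbb E_{P_u}\Bigl\|\sum_i\varepsilon_i\xi_i\Bigr\| .$$

Since $P_0=(P_u+P_{-u})/2$, a signed summand under $P_0$ is a fair-coin choice between independent signed summands under $P_u$ and $P_{-u}$. Averaging over the coins and the latter summands gives the first inequality below, and desymmetrization gives the second:

$$\mathbb E_{P_u}\Bigl\|\sum_i\varepsilon_i\xi_i\Bigr\|\le2\,\mathbb E_0\Bigl\|\sum_i\varepsilon_i\xi_i\Bigr\|\le4n\sigma_n .$$

This proves the bound $8\sigma_n$.

For (2.1), put $a_i=\delta_{Z_i}-P_Z$, $b_i=\delta_{S_i}-P_S$ and $V_n=n^{-2}\sum_{i,j}a_i\otimes b_j$. Then $D_{\mathcal F}(\widehat P_n)=\|T_n-V_n\|$. Let $m=\lfloor n/2\rfloor$ and $t=m/n\in[\frac13,\frac12]$.

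Under $P_0$, the conditional mean of $T_n-V_n$ given the first $m$ observations is $tT_m-t^2V_m$. Moreover, $V_m$ is an average, over cyclic shifts of the $b_i$, of terms distributed as $T_m$. Hence $e_n\ge(t-t^2)\sigma_m\ge\frac29\sigma_n$.

Under $P_u\le 2P_0$, the diagonal part of $V_n$ has expected norm at most $2\sigma_1/n\le2\sigma_n$. Its off-diagonal part is $(n-1)/n$ times the average, over permutations $\pi$, of $m^{-1}\sum_{i\le m}a_{\pi(2i-1)}\otimes b_{\pi(2i)}$. Each of these is distributed as $T_m$ is under $P_0$, so this part contributes at most $\sigma_m\le3\sigma_n$. Hence $e_n\le(8+2+3)\sigma_n$. ∎

**Lemma B.2 (Sums in Hilbert space).** *Let $d'_1,\dots,d'_k$ be independent, centered, integrable vectors in a separable Hilbert space, and let $A=\mathbb E\|\sum_jd'_j\|$.*

*(a) There is $0\le\tau\le4\sqrt2\,A$ such that*
$$\sum_j\mathbb E\bigl[\|d'_j\|^2;\ \|d'_j\|\le\tau\bigr]\le2\tau^2,\qquad\sum_j\mathbb E\bigl[\|d'_j\|;\ \|d'_j\|>\tau\bigr]\le2\tau .$$

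*(b) If $d_j$ are martingale differences and each $d_j$ has the law of $d'_j$, then $\mathbb E\|\sum_jd_j\|\le32A$.*

*Proof.* Put $Q=(\sum_j\|d'_j\|^2)^{1/2}$ and $\tau=2\,\mathbb EQ$. We may assume $\tau>0$. The $L^2$ norm of a vector-valued Rademacher sum is at most $\sqrt2$ times its $L^1$ norm (Latała and Oleszkiewicz, 1994). Together with desymmetrization, this gives $\mathbb EQ\le2\sqrt2\,A$.

Let $Q_j$ be $Q$ with the $j$th term omitted. It is independent of $d'_j$, it satisfies $Q\le\|d'_j\|+Q_j$, and $\Pr(Q_j\le\tau)\ge\frac12$ by Markov's inequality. Therefore

$$\frac\tau2=\sum_j\mathbb E\,\frac{\|d'_j\|^2}{Q}\ge\frac12\sum_j\mathbb E\,\frac{\|d'_j\|^2}{\|d'_j\|+\tau},$$

which implies (a).

For (b), split each $d_j$ according to whether $\|d_j\|\le\tau$, and center both pieces conditionally on the past. The bounds in (a) depend only on the individual laws. By orthogonality, the sum of the small pieces has $L^2$ norm at most $\sqrt2\,\tau$. The sum of the large pieces has $L^1$ norm at most $4\tau$. Finally, $(4+\sqrt2)\cdot4\sqrt2<32$. ∎
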